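# Exact Recovery of Subspace Structures from Half as Many Samples as Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples subspace clustering needs when the angles between the subspaces are arbitrary. Low-rank representation segments any number of independent $r$-dimensional subspaces from $r+1$ generic samples each. With fewer, the samples are linearly independent and their row space carries no information. We show that the true threshold is half the dimension. For arbitrary centered Gaussian distributions on the subspaces, one convex program recovers the segmentation and the number of subspaces exactly from $r/2+O((r\log n)^{3/4})$ samples per subspace, where $n$ is the total number of samples. Conversely, with $r/2+cr^{3/4}$ samples per subspace, no procedure can guarantee accuracy above 51% on two subspaces. The positive result follows from a more general theorem that allows dependent subspaces and requires only a lower bound on the diagonal of the shape interaction matrix.

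## I. Introduction

High-dimensional data are often modeled by a union of linear subspaces, one for each object, motion or person. A basic result about this model is that clean data from independent subspaces can be segmented exactly, however many subspaces there are and however small their angles. The factorization method of Costeira and Kanade [2] and the low-rank representation (LRR) of Liu et al. [1] achieve this by recovering the row space of the data.

This guarantee needs more samples in each subspace than its dimension, and the requirement looks unavoidable. With $m\le r$ samples from each of several independent $r$-dimensional subspaces, there are no linear relations among the samples. Every partition into groups of size $m$ then fits a union of independent subspaces perfectly.

An experiment in [1, Fig. 3] suggests looking more closely. It takes 20 samples from each of 11 subspaces of dimension 20 in $\mathbb R^{200}$. No sample is a combination of the others in its own cluster, yet the clusters are clearly visible. This leads to the following problem.

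**Problem 1.1 (Sample Complexity).** How many random samples per subspace are needed for exact segmentation, if nothing is assumed about the angles between the subspaces or the covariances within them?

Our answer, for independent subspaces, is as follows.

**Theorem 1.1.** *There are absolute constants $C,c,m_0>0$ with the following property. Draw $m$ samples from each of $k$ independent $r$-dimensional subspaces, according to arbitrary centered Gaussian distributions spanning them. Let $n=km\ge3$.*

1. *If $m\ge r/2+C(r\log n)^{3/4}$, a polynomial-time algorithm recovers the segmentation exactly with probability at least $1-n^{-3}$.*
2. *If $m_0\le m\le r/2+cr^{3/4}$, then already for $k=2$, every procedure has expected accuracy at most 51% on some instance.*

The algorithm follows the ridge-regularized self-representation of the data along its regularization path, whose endpoint is the LRR solution. The contributions are these:

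- We locate the sample threshold at $r/2$ and determine its second-order term up to a logarithmic factor. The number of subspaces enters only through $\log n$.
- We prove an inequality (Theorem 4.1) showing that a cluster becomes visible once its samples hold more than half of its dimension in leverage. It is uniform over all subspace arrangements and covariances.
- We obtain an exact recovery criterion (Theorem 5.1) that allows dependent subspaces, unequal dimensions and sizes, and an unknown number of clusters. Its constant $1/2$ is sharp.

## II. Related Work

Earlier results fall into three groups.

The first group uses exact linear relations. Factorization [2], LRR [1], sparse subspace clustering [3] and least squares regression [4] produce block-diagonal representations for independent subspaces. Methods based on $\ell_0$ minimization or minimal segmentations [5]–[7] allow more general arrangements. These results need no angle condition, but they use more samples per subspace than its dimension.

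The second group assumes geometric separation, usually with samples uniform on the unit sphere of each subspace [8]. Separation is measured by the affinity $\mathrm{aff}$, the root mean square cosine of the principal angles. Heckel and Bölcskei [9] analyze thresholding when $\mathrm{aff}\lesssim1/\log n$. Closest to our question, Li and Gu [10] show that two subspaces can be approximately clustered from far fewer than $r$ samples when $1-\mathrm{aff}^2\gtrsim(\log n/r)^{1/4}$. These guarantees vanish as the angles shrink.

The third group addresses insufficient sampling by modeling unobserved data, as in latent LRR [11]. It does not provide an exact recovery theorem in this regime. We know of no earlier guarantee for $m\le r$ that holds at arbitrary angles.

Several of our ingredients are known:

- The ridge representation is that of [4], and squared entries are used as affinities in [1].
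- Our convex program is the Peng–Wei relaxation [12] with a trace penalty, as in [14]. Its certificate follows the pattern of [13].
- Lemma A.1 is a Schwinger–Dyson identity, concentrated by a moment recursion in the manner of Chatterjee [15].
- The lower bound hides nuisance parameters with nearly flat priors, as in the Hunt–Stein argument [20].

## III. Preliminaries and Problem Statement

### A. Summary of Main Notations

We write $\|M\|$ and $\|M\|_F$ for the spectral and Frobenius norms, $\|x\|$ for the Euclidean norm, and $\circ$ for the entrywise product. Throughout, $n\ge3$ and $L=\log n$. The letters $C,c$ denote positive absolute constants that may change from line to line.

The clusters $\mathcal C_1,\dots,\mathcal C_k$ partition $\{1,\dots,n\}$. Their sizes are $m_j$, and $m=\min_jm_j$. Let $\mathbf 1_j$ be the indicator vector of $\mathcal C_j$, and put
$$P_j=\operatorname{diag}(\mathbf 1_j),\qquad \Pi=\sum_j\frac{\mathbf 1_j\mathbf 1_j^T}{m_j}.$$
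The matrix $\Pi$ determines the segmentation, and $\operatorname{tr}\Pi=k$. Subspaces are *independent* if their sum is direct.

### B. Relations Between Segmentation and Leverage

Let $X=U\Sigma V^T$ be the skinny SVD of the data. The shape interaction matrix (SIM) is $VV^T$, which is also the noiseless LRR solution [1]. Its diagonal entries are the *leverages* of the samples. We write
$$\rho=\min_i\,[VV^T]_{ii}.$$

For independent subspaces of dimensions $r_j$, the SIM is block-diagonal [2]. With Gaussian samples, block $j$ almost surely has no zero entry if $m_j>r_j$, and is the identity if $m_j\le r_j$. When every cluster is undersampled, the SIM is therefore $I$, and no method using only the row space can succeed. In this case $\rho=1$.

### C. Problem Statement

**Problem 3.1 (Subspace Clustering).** Let $A_j\in\mathbb R^{d\times r_j}$ be unknown fixed matrices of rank $r_j\ge1$, with column spaces $\mathcal S_j$. The columns of $X\in\mathbb R^{d\times n}$ indexed by $\mathcal C_j$ are
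$$X_j=A_jG_j,$$
where the $G_j\in\mathbb R^{r_j\times m_j}$ are independent standard Gaussian matrices. Given $X$, recover $\Pi$.

The condition numbers and relative scales of the $A_j$ are unrestricted. For a known common dimension $r$, this includes the semi-random model of [8], since multiplying each unit sample by an independent $\chi_r$ variable makes it Gaussian.

## IV. Ridge Representation for Partition Recovery

This section presents the representation and the convex program. The clustering theorems follow in Section V, and the longer proofs are in the Appendix.

### A. The Ridge Path

For $\gamma>0$, let $Z(\gamma)$ minimize $\|X-XZ\|_F^2+\gamma\|Z\|_F^2$, and define
$$Q(\gamma)=I-Z(\gamma)=\gamma(X^TX+\gamma I)^{-1},\qquad q_j(\gamma)=\frac{\operatorname{tr}(P_jQ(\gamma))}{m_j}.$$
As $\gamma$ runs from $0$ to $\infty$, $Q(\gamma)$ increases continuously from $I-VV^T$ to $I$. We often omit the argument $\gamma$.

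On symmetric matrices we use the inner product $\langle A,B\rangle_\gamma=\operatorname{tr}(QAQB)$, with norm $\|\cdot\|_\gamma$. Since $0\prec Q\preceq I$,
$$\|QAQ\|_F\le\|A\|_\gamma,\qquad \|\operatorname{diag}(u)\|_\gamma^2=u^T(Q\circ Q)u\le\sum_iu_i^2Q_{ii}.\tag{1}$$

### B. Analysis of the Ridge Path

**Theorem 4.1.** *Suppose $m\ge L$ and $r_j\le2m_j$ for all $j$. Put $\sigma_j=r_j/m_j-1+2q_j(\gamma)$. With probability at least $1-n^{-5}$, for all $\gamma>0$, all $j\ne l$ and all real $\alpha_j,\alpha_l$,*
$$\|\alpha_jP_j+\alpha_lP_l\|_\gamma^2\ \ge\sum_{b\in\{j,l\}}\alpha_b^2\Big[(2-\sigma_b)\,q_b^2m_b-C\sqrt L\Big].\tag{2}$$

The left side is a quadratic form in $Q\circ Q$. The diagonal of that matrix contributes about $\sum_b\alpha_b^2q_b^2m_b$. Anything beyond this comes from off-diagonal entries, and for opposite signs of $\alpha_j,\alpha_l$ it measures the contrast between within-cluster and between-cluster affinities. The theorem gives a positive contrast, up to its error term, when $\sigma_b<1$. Equivalently,
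$$\operatorname{tr}\big(P_bZ(\gamma)\big)>r_b/2.$$
This is the source of the half-dimension threshold.

### C. Recovering the Partition by Convex Optimization

The useful range of $\gamma$ can differ arbitrarily between clusters. We therefore let each sample weight the path according to its own diagonal entry of $Q$.

**Algorithm 1 (Ridge-Path Segmentation).**

*Input:* the data $X$ and a margin $\eta\in(0,1)$.

1. Let $q$ be the smallest multiple of $\eta/4$ with $q\ge1-\rho+\eta/4$.
2. Let $\gamma_1,\dots,\gamma_T$ list the numbers $\mu s/(n-s)$, where $\mu$ is a nonzero eigenvalue of $X^TX$ and $s=1,\dots,n-1$. Put $Q_t=Q(\gamma_t)$.
3. Compute the weights
$$\chi_{ti}=\exp\Big(-\frac{160L}{\eta}\,\big|[Q_t]_{ii}-q\big|\Big),\qquad\psi_{ti}=\frac{\chi_{ti}}{(\sum_{s}\chi_{si}^2)^{1/2}}.$$
4. Set $W_{ii}=0$ and $W_{ia}=\sum_t\psi_{ti}\psi_{ta}[Q_t]_{ia}^2$ for $i\ne a$.
5. With $\lambda=\eta q^2/100$, return a solution of
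$$\min_Y\ \lambda\operatorname{tr}Y-\operatorname{tr}(WY)\quad\text{s.t.}\quad Y\succeq0,\ \ Y\ge0\text{ entrywise},\ \ Y\mathbf 1=\mathbf 1.\tag{3}$$

*1) Uniqueness of the minimizer.* For $j\ne l$, put
$$z_{jl}=\frac{\mathbf 1_j}{m_j}-\frac{\mathbf 1_l}{m_l},\qquad\Delta_{jl}=z_{jl}^TWz_{jl}.$$

**Theorem 4.2.** *Let $W$ be symmetric and $\lambda>0$. Then $\Pi$ is the unique minimizer of (3), provided that:*

- *(i) $\Delta_{jl}\ge4\lambda\|z_{jl}\|^2$ for all $j\ne l$;*
- *(ii) for all $j\ne l$, the entries of $Wz_{jl}$ on $\mathcal C_j$ differ from their average by at most $\Delta_{jl}/8$;*
- *(iii) $x^TWx\le\lambda\|x\|^2/2$ whenever $\Pi x=0$.*

*2) Computational complexity.* The algorithm computes one eigendecomposition, forms $T<n^2$ matrices of order $n$, and solves one semidefinite program with coefficients in $[0,1]$. The margins in our proof are inverse polynomial in $n$, so that program need only be solved to inverse polynomial accuracy. We count real arithmetic operations. The working precision must be sufficient to resolve the input.

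## V. Subspace Clustering Along the Ridge Path

### A. Exactness for Arbitrary Subspaces

Our main theorem makes no independence assumption.

**Theorem 5.1.** *There is an absolute constant $C_0$ such that the following holds in Problem 3.1. Let*
$$C_0(L^3/m)^{1/4}\le\eta<1.\tag{4}$$
*Outside an event of probability at most $n^{-4}$, Algorithm 1 returns exactly $\Pi$ whenever*
$$\rho\ \ge\ \frac{r_j}{2m_j}+\eta\qquad\text{for all }j.\tag{5}$$

The factor $1/2$ in (5) cannot be lowered. Take two clusters of size $m\ge r/2$ with the same distribution of rank $r$. Their labels cannot be recovered. Their row space is a uniformly random $r$-dimensional subspace of $\mathbb R^{2m}$, so $\rho\ge r/(2m)-C\sqrt{L/m}$ with high probability.

### B. Independent and Dependent Subspaces

**Corollary 5.1.** *Suppose the subspaces are independent, (4) holds, and $r_j\le2(1-\eta)m_j$ for all $j$. Then $\Pi$ can be recovered in polynomial time with probability at least $1-m^{-4}$.*

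*Proof.* The clusters with $m_j>r_j$ are read from the off-diagonal entries of the SIM. Remove them. The remaining samples have $\rho=1$, so Theorem 5.1 applies. ∎

For Theorem 1.1(1), either $m>r$ and the SIM suffices, or we apply Theorem 5.1 to all $n$ samples with $\rho=1$ and $\eta=1-r/(2m)$. The hypothesis on $m$ gives (4).

A subspace may also share almost half of its dimensions with the others.

**Corollary 5.2.** *Suppose $r_j=r$, $m_j=m$ and $\dim(\mathcal S_j\cap\sum_{l\ne j}\mathcal S_l)\le\delta$ for all $j$. If (4) holds and*
$$\min(m,\,r-\delta)\ge r/2+2\eta m,$$
*then Algorithm 1 returns $\Pi$ with probability at least $1-n^{-3}$.*

*Proof.* Modulo $\sum_{l\ne j}\mathcal S_l$, the matrix $X_j$ almost surely has rank at least $\min(m,r-\delta)$. The row space of $X$ thus contains a subspace of that dimension supported on $\mathcal C_j$. Hence $\operatorname{tr}(P_jVV^T)\ge r/2+2\eta m$. By the right rotation invariance of $G_j$ and tool (T1) of the Appendix, every leverage is within $C\sqrt{L/m}\le\eta$ of its cluster average, with probability at least $1-n^{-4}$. This gives (5). ∎

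In the experiment of [1, Fig. 3], the average leverage is $200/220$, while $r/(2m)=1/2$. Our constants are too large to certify so small an example, but it lies in the regime that (5) describes.

### C. Impossibility Below the Threshold

Take two clusters of size $m$, with a uniformly random balanced label vector $s\in\{\pm1\}^n$. The accuracy of an estimate $\hat s\in\{\pm1\}^n$ is $1/2+|s^T\hat s|/(2n)$.

**Theorem 5.2.** *There are absolute constants $c_0,m_0>0$ such that the following holds when $m\ge m_0$, $r\ge2m-c_0m^{3/4}$ and $d\ge4r$. For every estimator, possibly randomized, there is an instance of Problem 3.1 with two independent $r$-dimensional subspaces on which its expected accuracy is at most $0.51$.*

This implies Theorem 1.1(2). The leading term $r/2$ is necessary even for isotropic samples.

**Theorem 5.3.** *Let $2m\le r$ and $\delta>0$. There is a random pair of independent $r$-dimensional subspaces of $\mathbb R^{2r}$, with standard Gaussian samples on each, such that $(s,X)$ is within total variation distance $\delta$ of a pair with independent components.*

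## VI. Conclusion and Future Work

Exact segmentation at arbitrary angles does not require linear relations among the samples. For Gaussian data it becomes possible, and computationally efficient, at half the subspace dimension. The row space alone needs twice as many samples. Several questions remain:

- Our bounds on the second-order term differ by a factor of order $(\log n)^{3/4}$.
- The proofs use rotation invariance. We do not know whether the threshold holds for general independent coefficients.
- We treat clean data. Any tolerance to dense noise must depend on the angles, and that dependence is undetermined.

## Appendix

### A. Tools

Write $\|\xi\|_{(s)}=(\mathbb E|\xi|^s)^{1/s}$ and $p=\lceil L\rceil$. In the proofs of Theorems 4.1 and 5.1, "with high probability" means with probability at least $1-n^{-K}$, for any desired fixed $K$, at the cost of larger constants. Union bounds over polynomially many events are therefore harmless. Markov's inequality gives $|\xi|\le C\|\xi\|_{(2p)}$ with high probability. Taking a maximum of $n$ variables increases a common bound on $\|\cdot\|_{(2p)}$ by only a constant factor.

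**(T1) Quadratic forms.** If $h$ is uniform on the unit sphere of $\mathbb R^N$ and $M$ is symmetric, then for $s\ge2$,
$$\|h^TMh-\operatorname{tr}M/N\|_{(s)}\le C(\sqrt s\,\|M\|_F+s\|M\|)/N.$$
This follows from the Hanson–Wright inequality [17] for the traceless part of $M$, because a Gaussian vector has independent length and direction.

**(T2) Rotations.** A $\Lambda$-Lipschitz function on that sphere or on $SO(N)$ is sub-Gaussian about its mean, with variance proxy $C\Lambda^2/N$. Haar measure on $\prod_jSO(m_j)$ has Poincaré constant at most $C/m$ in the Frobenius metric [18].

Let $f$ be a Lipschitz function on this product with values in symmetric matrices of order at most $n$. Put $\Gamma(f)=\sum_K(\partial_Kf)^2$, summed over an orthonormal basis of tangent directions. Huang and Tropp [16] show that the Poincaré inequality implies
$$(\mathbb E\operatorname{tr}|f-\mathbb Ef|^{2p})^{1/2p}\le Cp\,m^{-1/2}\,(\mathbb E\operatorname{tr}\Gamma(f)^p)^{1/2p}.$$
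Consequently,
$$\big\|\,\|f-\mathbb Ef\|\,\big\|_{(2p)}\le CLm^{-1/2}\,\big\|\,\|\Gamma(f)\|^{1/2}\big\|_{(2p)}.\tag{6}$$

**(T3) Small values of polynomials [19].** A nonzero polynomial $f$ of degree at most $D$ in Gaussian variables satisfies $\Pr(|f|\le\epsilon\,\mathbb E|f|)\le CD\epsilon^{1/D}$.

### B. Proofs

#### 1) Proof of Theorem 4.1

The proof rests on one lemma. Let $\Omega_j$ be the $n\times n$ matrix equal to $G_j^TG_j/m_j$ on $\mathcal C_j\times\mathcal C_j$ and zero elsewhere.

**Lemma A.1.** *Fix $\gamma$, indices $j,l$ (possibly equal), and $B\in\{P_l,\Omega_l\}$. With high probability,*
$$\langle\sigma_jP_j-\Omega_j,\,B\rangle_\gamma=q_j^2m_j\,\mathbb 1[B=P_j]+O(\sqrt L).$$

*Proof.* For a matrix $A$ supported on $\mathcal C_j\times\mathcal C_j$, let $\partial_A$ be the derivative along $G_j\mapsto G_j(I+\epsilon A)$. Writing $Z=I-Q$, we have
$$\partial_AQ=-ZAQ-QA^TZ,\qquad\partial_A\Omega_l=\mathbb 1[l=j]\,(\Omega_jA+A^T\Omega_j).\tag{7}$$
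Put $F=QBQ$ and $\tau(M)=\operatorname{tr}(P_jM)$, and define
$$\mathcal DF=\sum_{i,a\in\mathcal C_j}[\partial_{e_ie_a^T}F]_{ia},\qquad\Phi=\operatorname{tr}(\Omega_jF)-\frac{r_j}{m_j}\tau(F)-\frac{\mathcal DF}{m_j}.$$
Let $F_{jj}$ be the $\mathcal C_j\times\mathcal C_j$ block of $F$. The vector field $G_j\mapsto G_jF_{jj}$ has divergence $r_j\tau(F)+\mathcal DF$. Its inner product with $G_j$ is $m_j\operatorname{tr}(\Omega_jF)$. Gaussian integration by parts therefore gives
$$\mathbb E[\Phi\varphi]=m_j^{-1}\,\mathbb E[\partial_{P_jFP_j}\varphi]\tag{8}$$
for smooth $\varphi$ that grows, together with its gradient, at most polynomially.

We first compute $\Phi$. A term $MAM'$ of $\partial_AF$ contributes $\tau(M)\tau(M')$ to $\mathcal DF$. A term $MA^TM'$ contributes $\tau(M^TP_jM')$, of absolute value at most $m_j\|M\|\|M'\|$. By (7), the terms of the first kind are
$$-ZAQBQ-QBZAQ+\mathbb 1[B=\Omega_j]\,Q\Omega_jAQ.$$
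Let $\omega=1+\|\Omega_j\|+\|\Omega_l\|$. Using $\tau(Q)=q_jm_j$ and $\tau(QBZ)=\tau(QB)-\tau(F)$, we obtain
$$\frac{\mathcal DF}{m_j}=-(1-2q_j)\tau(F)-q_j\tau(QB)+\mathbb 1[B=\Omega_j]\,q_j\tau(Q\Omega_j)+O(\omega).$$
The two middle terms vanish if $l\ne j$ and cancel if $B=\Omega_j$. If $B=P_j$, they equal $-q_j^2m_j$. Hence
$$\Phi=-\langle\sigma_jP_j-\Omega_j,B\rangle_\gamma+q_j^2m_j\,\mathbb 1[B=P_j]+O(\omega).\tag{9}$$

We next bound $\Phi$. Its exact expression has boundedly many terms of the forms $\tau(M)$ and $\tau(M)\tau(M')/m_j$, with bounded coefficients. Here $M,M'$ are products of boundedly many of the matrices $Q,Z,P_j,P_l,\Omega_j,\Omega_l$, and each term contains at most two factors $\Omega$. So (7) gives $|\partial_A\Phi|\le Cm_j\omega^2\|A\|$.

Since $\|F\|\le\omega$, taking $\varphi=\Phi^{2p-1}$ in (8) yields
$$\mathbb E\Phi^{2p}\le Cp\,\mathbb E[\Phi^{2p-2}\omega^3].$$
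The standard bound $\Pr(\|G_j\|>\sqrt{r_j}+\sqrt{m_j}+t)\le e^{-t^2/2}$ gives $\|\omega\|_{(3p)}\le C$. By Hölder's inequality, $\|\Phi\|_{(2p)}\le C\sqrt p$. Together with (9), this proves the lemma. ∎

*Proof of Theorem 4.1.* First fix $\gamma$ and put $E_b=\sigma_bP_b-\Omega_b$. Since $|\sigma_b|\le3$, the lemma gives, for $b,b'\in\{j,l\}$,
$$\langle E_b,P_{b'}\rangle_\gamma=\mathbb 1[b=b']\,q_b^2m_b+O(\sqrt L),$$
$$\langle E_b,E_{b'}\rangle_\gamma=\mathbb 1[b=b']\,\sigma_bq_b^2m_b+O(\sqrt L).$$
Take $D=\sum_b\alpha_bP_b$ and $E=\sum_b\alpha_bE_b$. Then $\|D\|_\gamma^2\ge2\langle D,E\rangle_\gamma-\|E\|_\gamma^2$ gives (2).

It remains to cover all $\gamma$ without depending on the $A_j$. The rank of $X$ is almost surely constant. Let $\mu_1\ge\mu_2\ge\cdots$ be the nonzero eigenvalues of $X^TX$, and let $f_a$ be their $a$-th elementary symmetric function. It is a nonzero polynomial of degree at most $2n$ in the Gaussian entries, and
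$$\mu_1\cdots\mu_a\le f_a\le2^n\mu_1\cdots\mu_a.$$
By (T3) and Markov's inequality, $|\log f_a-\log\mathbb Ef_a|\le CnL$ with high probability. Each $\log\mu_a$ therefore lies in a deterministic interval of length $CnL$.

Extend these intervals by $L$ on both sides. Place on each a grid of mesh at most $1/n$, including its endpoints. The function $\gamma/(\gamma+\mu)$ is 1-Lipschitz in $\log\gamma$, and it is within $1/n$ of $0$ or $1$ when $|\log(\gamma/\mu)|\ge L$. Thus, for every $\gamma$, the grid point $\log\gamma'$ nearest to $\log\gamma$ satisfies $\|Q(\gamma)-Q(\gamma')\|\le1/n$.

Replacing $\gamma$ by $\gamma'$ changes each side of (2) by at most $C(\alpha_j^2+\alpha_l^2)$. A union bound over the $O(n^3L)$ grid points completes the proof. ∎

#### 2) Proof of Theorem 4.2

Let $\beta_{il}$ be the average of row $i$ of $W$ over $\mathcal C_l$. Let $w_{jl}$ be the average of $W$ over $\mathcal C_j\times\mathcal C_l$. For $i\in\mathcal C_j$, put
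$$y_i=\beta_{ij}-\frac{w_{jj}}2-\frac{\lambda}{2m_j},\qquad\delta_{il}=(\beta_{ij}-\beta_{il})-(w_{jj}-w_{jl}).$$
Condition (ii) says that $|\delta_{il}|\le\Delta_{jl}/8$. Define
$$S=(I-\Pi)(\lambda I-W)(I-\Pi),$$
$$M=\lambda\Pi-W\Pi-\Pi W+\Pi W\Pi+y\mathbf 1^T+\mathbf 1y^T.$$
For feasible $Y$, the objective equals $\operatorname{tr}(SY)+\operatorname{tr}(MY)-2y^T\mathbf 1$.

By (iii), $S\succeq\frac\lambda2(I-\Pi)$. Direct substitution shows that $M$ vanishes on the diagonal blocks. For $i\in\mathcal C_j$ and $a\in\mathcal C_l$ with $j\ne l$,
$$M_{ia}=\tfrac12\Delta_{jl}+\delta_{il}+\delta_{aj}-\tfrac\lambda2\|z_{jl}\|^2\ \ge\ \tfrac18\Delta_{jl}>0.$$
Both traces are therefore nonnegative, and both vanish at $Y=\Pi$. If both vanish at a feasible $Y$, then $Y$ is block-diagonal and $Y=\Pi Y\Pi$. The constraint $Y\mathbf 1=\mathbf 1$ then forces $Y=\Pi$. ∎

#### 3) Proof of Theorem 5.1

We may assume $r_j\le2m_j$ for all $j$, since otherwise (5) cannot hold. Put
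$$\kappa=\frac{L^{3/2}}{\eta^2\sqrt m}\le C_0^{-2}.$$
The constants below do not depend on $C_0$, which is chosen last. For $q\ge\eta/4$,
$$L/\sqrt m\le\kappa\eta^2\le4\kappa\eta q,\qquad\sqrt{Lq/m}\le2\kappa\eta q.\tag{10}$$

**Step 1: Random rotations.** By rotation invariance we may write $X=X^0H$. Here $X^0$ follows the same model, and $H=\operatorname{diag}(H_1,\dots,H_k)$ is independent of it and Haar distributed on $\prod_jSO(m_j)$.

Condition on an $X^0$ satisfying Theorem 4.1. Then $Q_t=H^TQ_t^0H$. The grid $\gamma_t$, the numbers $q_{tj}=q_j(\gamma_t)$ and both sides of (2) do not depend on $H$. We write $h_i$ for column $i$ of $H$, and use the subscript $t$ for norms and inner products at $\gamma_t$.

Under (5), the level $q$ is one of at most $4/\eta\le n$ values in $[\eta/4,1)$. We fix such a value for the probability estimates and take a union bound.

Call cluster $j$ *active at $t$* if $|q_{tj}-q|\le\eta/8$. In that case $q/2\le q_{tj}\le3q/2$. Define ideal weights
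$$\bar\chi_{tj}=\mathbb 1[j\text{ active at }t]\;e^{-160L|q_{tj}-q|/\eta},\qquad\bar\psi_{tj}=\frac{\bar\chi_{tj}}{(\sum_s\bar\chi_{sj}^2)^{1/2}},$$
with $0/0=0$.

For $i\in\mathcal C_j$ with $j$ active at $t$, let $\xi_{ti}$ be $\psi_{ti}/\bar\psi_{tj}-1$ clipped to $[-\varepsilon,\varepsilon]$. Here $\varepsilon=C_1\kappa\eta\sqrt q$, and the absolute constant $C_1$ is fixed in Step 2 using only part (a) below. For inactive clusters set $\xi_{ti}=0$. Given $j\ne l$, put
$$\alpha_{tj}=\bar\psi_{tj}/m_j,\qquad\alpha_{tl}=-\bar\psi_{tl}/m_l,\qquad D_t=\alpha_{tj}P_j+\alpha_{tl}P_l.$$

**Lemma A.2.** *With high probability over $H$, the following hold for all $t$, all $j$ and all $i\in\mathcal C_j$.*

*(a) We have $|[Q_t]_{ii}-q_{tj}|\le\eta/16$. If $j$ is active at $t$, this difference is also at most $C\sqrt{Lq/m}$.*

*(b) For every $l\ne j$,*
$$\big|[Q_tD_tQ_t]_{ii}-\langle P_j,D_t\rangle_t/m_j\big|\le CL\|D_t\|_t/m_j.$$

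*(c) If $\Pi u=0$ and $u$ is supported on clusters active at $t$, then*
$$\|\operatorname{diag}(u)\|_t^2\le\sum_bq_{tb}^2\|P_bu\|^2+C\kappa\eta q^2\|u\|^2.$$

*(d) For every cluster $b$, the sum*
$$R_{tib}=\sum_{a\in\mathcal C_b\setminus\{i\}}[Q_t]_{ia}^2\,\xi_{ta}$$
*is within $C\kappa\eta q^2$ of its mean. That mean is the same for all $i\in\mathcal C_j$ and has absolute value at most $\varepsilon q_{tj}$.*

*Proof.* We drop the subscript $t$ from matrices.

(a) We have $Q_{ii}=h_i^TQ^0h_i$ and $\|P_jQ^0P_j\|_F^2\le q_{tj}m_j$. By (T1), the deviation is at most $C(\sqrt{Lq_{tj}/m}+L/m)$, which gives both bounds.

(b) The matrix $D$ is fixed and commutes with $H$. Apply (T1) to $P_jQ^0DQ^0P_j$ and use (1).

(c) Let $\Pi'$ be the orthogonal projector onto the vectors $u$ in question, and put $f=\Pi'(Q\circ Q)\Pi'\succeq0$. The matrix $\mathbb E(Q\circ Q)$ is invariant under permutations within clusters. Hence $\mathbb Ef$ is block-diagonal, and acts on the centered vectors of an active cluster $b$ as the scalar
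$$\mathbb EQ_{ii}^2-\mathbb EQ_{ia}^2\le q_{tb}^2+C/m\qquad(i\ne a\in\mathcal C_b).$$
In particular, $\|\mathbb Ef\|\le Cq^2$.

A tangent direction is a block-diagonal skew-symmetric matrix $K$, and $\partial_KQ=QK-KQ$. For a unit vector $u$ in the range of $\Pi'$, put $U=\operatorname{diag}(u)$. Then
$$\partial_K[(Q\circ Q)u]_i=2(Qe_i)^TK(UQe_i)-2e_i^TK(QUQe_i).$$
Let $q_*$ be the largest $Q_{ii}$ over active clusters. Bessel's inequality and (1) give
$$u^T\Gamma(f)u\le8\sum_{i\text{ active}}\Big(\|Qe_i\|^2\|UQe_i\|^2+\|QUQe_i\|^2\Big)\le8q_*^2+8u^Tfu.$$
By (T1), $\|q_*\|_{(2p)}\le Cq$. So by (6), the number $\nu=\big\|\,\|f-\mathbb Ef\|\,\big\|_{(2p)}$ satisfies
$$\nu\le CLm^{-1/2}(q+\sqrt\nu).$$
It follows that $\nu\le C(Lq/\sqrt m+L^2/m)$. By (10), both this and $C/m$ are at most $C\kappa\eta q^2$, which proves (c).

(d) Each map $h\mapsto h^TQ_s^0h$ is 2-Lipschitz on the unit sphere. Therefore $\log\psi_{ta}$, and hence $\xi_{ta}$, is a $(CL/\eta)$-Lipschitz function of $h_a$ alone. This function is the same for all $a$ in one cluster. The statements about the mean follow from symmetry and $\sum_aQ_{ia}^2\le Q_{ii}$.

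For $\|K\|_F=1$,
$$|\partial_KR_{tib}|\le4\varepsilon+\frac{CL}\eta\sum_{a\ne i}Q_{ia}^2\|Ke_a\|\le4\varepsilon+\frac{CL}\eta\max_{a\ne i}|Q_{ia}|.$$
Given $h_i$, the vector $h_a$ is uniform on the unit sphere of a subspace of dimension at least $m-1$. Hence $\|Q_{ia}\|_{(2p)}\le C\sqrt{L/m}$, and the gradient of $R_{tib}$ has $(2p)$-norm at most $C\kappa\eta$. By (6) and (10), its deviation is at most $C\kappa\eta L/\sqrt m\le C\kappa\eta q^2$. ∎

The rest of the proof is deterministic. Assume (5) and the conclusions of the lemma, with $q$ the value chosen by the algorithm.

**Step 2: The weights.** For each $i$, the entry $Q_{ii}(\gamma)$ passes through $q$, since it starts at or below $1-\rho<q$ and tends to $1$. Every eigenvalue of $Q$ changes by at most $1/n$ between consecutive grid points, and likewise before the first and after the last. So some $t$ has $|[Q_t]_{ii}-q|\le1/n$.

At this $t$ we have $\chi_{ti}\ge1/2$, and by (a) the cluster of $i$ is active. Consequently $\sum_t\bar\psi_{tj}^2=1$ for every $j$.

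Let $i\in\mathcal C_j$. If $j$ is inactive at $t$, then (a) gives $\chi_{ti}\le n^{-10}$. If it is active, then (a) gives $|\log(\chi_{ti}/\bar\chi_{tj})|\le C\kappa\eta\sqrt q$. For a suitable $C_1$, no clipping therefore occurs. Put
$$\psi'_{ti}=\bar\psi_{tj}(1+\xi_{ti}).$$
This equals $\psi_{ti}$ in the active case and differs from it by at most $2n^{-10}$ otherwise.

Let $W'$ be the affinity built from $\psi'$. Its entries differ from those of $W$ by $O(n^{-8})$. Since $\lambda\ge\eta^3/1600\ge1/n$, it suffices to verify the conditions of Theorem 4.2 for $W'$ with a constant factor to spare.

**Step 3: Quadratic forms.** Regard $\bar\psi_t$ as a vector in $\mathbb R^n$ that is constant on clusters. For $x\in\mathbb R^n$, define the nonnegative numbers $N(x)$ and $M(x)$ by
$$N(x)^2=\sum_t\|\operatorname{diag}(\bar\psi_t\circ x)\|_t^2,\qquad M(x)^2=\sum_{t,b}\bar\psi_{tb}^2\,q_{tb}^2\,\|P_bx\|^2.$$
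Then $q\|x\|/2\le M(x)\le3q\|x\|/2$. Similarly, define
$$N'(x)^2=\sum_t\|\operatorname{diag}(\psi'_t\circ x)\|_t^2,\qquad M'(x)^2=\sum_{t,i}(\psi'_{ti})^2\,[Q_t]_{ii}^2\,x_i^2,$$
so that $x^TW'x=N'(x)^2-M'(x)^2$.

On active clusters $[Q_t]_{ii}\le2q$. The triangle inequality and (1) give $|N'-N|\le\sqrt{2q}\,\varepsilon\|x\|\le C\kappa\eta M$. Part (a) and (10) give $|M'-M|\le C\kappa\eta M$. Therefore
$$\big|x^TW'x-(N^2-M^2)\big|\le C\kappa\eta\,M(N+M).\tag{11}$$

If $\Pi x=0$, apply (c) to each $\bar\psi_t\circ x$ and sum over $t$. This gives $N^2\le(1+C\kappa\eta)M^2$. By (11),
$$x^TW'x\le C\kappa\eta q^2\|x\|^2\le\lambda\|x\|^2/4.$$
This proves condition (iii).

**Step 4: Separation.** Fix $j\ne l$, and put $z=z_{jl}$, $N=N(z)$ and $M=M(z)$. Then
$$N^2=\sum_t\|D_t\|_t^2,\qquad M^2=\sum_t\sum_{b\in\{j,l\}}\alpha_{tb}^2\,q_{tb}^2\,m_b.$$
An active cluster has $q_{tb}\le1-\rho+5\eta/8$, so (5) gives $\sigma_b\le1-3\eta/4$. By (4), the error $C\sqrt L$ in (2) is at most $\eta q_{tb}^2m_b/4$. Summing (2) over $t$ yields $N^2\ge(1+\eta/2)M^2$.

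Thus $N^2-M^2\ge\eta N^2/3$, and (11) gives
$$z^TW'z\ \ge\ \frac{\eta N^2}4\ \ge\ \frac{\eta q^2\|z\|^2}{16}\ \ge\ 6\lambda\|z\|^2.\tag{12}$$
This proves condition (i).

**Step 5: Individual samples.** For $i\in\mathcal C_j$,
$$[W'z]_i=\sum_t\bar\psi_{tj}(1+\xi_{ti})\,J_{ti},$$
where
$$J_{ti}=[Q_tD_tQ_t]_{ii}-\alpha_{tj}[Q_t]_{ii}^2+\alpha_{tj}R_{tij}+\alpha_{tl}R_{til}.$$
Only those $t$ at which $j$ is active contribute. Put $\beta_t=|\alpha_{tj}|+|\alpha_{tl}|$ and
$$\bar J_t=\langle P_j,D_t\rangle_t/m_j-\alpha_{tj}q_{tj}^2+\alpha_{tj}\mathbb ER_{tij}+\alpha_{tl}\mathbb ER_{til}.$$
The number $\bar J_t$ does not depend on $i$. By (a), (b), (d) and (10),
$$|J_{ti}-\bar J_t|\le C\kappa\eta\big(q\|D_t\|_t/\sqrt{m_j}+q^2\beta_t\big).\tag{13}$$
Since $\|P_j\|_t^2\le q_{tj}m_j$, we also have
$$|\bar J_t|\le C\sqrt{q/m_j}\,\|D_t\|_t+C(q^2+\varepsilon q)\beta_t.$$
So $\varepsilon|\bar J_t|$ obeys the bound (13) as well, and hence so does $|(1+\xi_{ti})J_{ti}-\bar J_t|$.

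By Cauchy–Schwarz, $\sum_t\bar\psi_{tj}\|D_t\|_t\le N$ and $\sum_t\bar\psi_{tj}\beta_t\le\|z\|^2$. Using $m_j^{-1/2}\le\|z\|$ and $q\|z\|\le2N$, we conclude that
$$\Big|[W'z]_i-\sum_t\bar\psi_{tj}\bar J_t\Big|\le C\kappa\eta N^2\le C\kappa\,z^TW'z,$$
where the last step is (12). For small $\kappa$ this proves condition (ii). Theorem 4.2 now shows that $\Pi$ is the unique minimizer. ∎

#### 4) Proof of Theorem 5.2

We construct a random instance, independent of the labels and the Gaussian coefficients, on which every estimator fails on average.

**Step 1: The instance.** Put $g=\lceil c_0m^{3/4}\rceil$ and $v=2g$, so that $r\ge n-g$. Split the coefficient vector $c_i\in\mathbb R^r$ of sample $i$ as $(u_i,z_i,w_i)$, with $u_i\in\mathbb R^{n-v}$ and $z_i\in\mathbb R^g$.

Let $[F_+,F_-]$ be Haar distributed on $SO(v)$, with $g$ columns in each part. Let $\iota_+$ and $\iota_-$ embed $\mathbb R^r$ as the two coordinate halves of $\mathbb R^{2r}$. For independent standard Gaussian matrices $\Lambda,\Lambda'$ and scalars $\tau,\tau'>0$, set
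$$x_i'=\begin{pmatrix}u_i\\F_{s_i}z_i+\tau\Lambda u_i\end{pmatrix}\in\mathbb R^n,\qquad x_i=\begin{pmatrix}x_i'\\\iota_{s_i}c_i+\tau'\Lambda'x_i'\end{pmatrix}\in\mathbb R^{n+2r}.$$
For each label, $x_i$ is a linear function of $c_i$. Subtracting $\tau'\Lambda'x_i'$ from the last block is an invertible linear operation, which shows that the two ranges are independent and $r$-dimensional. Also $n+2r\le4r$.

**Step 2: Reduction to a small matrix.** Let $U$ have columns $u_i$, and let $Y$ have columns $F_{s_i}z_i$. Let $N\in\mathbb R^{n\times v}$ be an orthonormal basis of $\ker U$, chosen as a function of $U$. Then
$$Y+\tau\Lambda U=YNN^T+\tau(\Lambda+YU^\dagger/\tau)U.$$
Shifting a standard Gaussian matrix by $B$ changes its law by at most $\|B\|_F$ in total variation. As $\tau\to\infty$, we may therefore replace the left side by $YNN^T+\tau\Lambda U$, with vanishing change in the joint law with $s$.

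The square matrix $X'$ with columns $x_i'$ is almost surely invertible. Indeed, $g\le m$ implies that $Y$ has rank $v$, and $U$ is an independent Gaussian matrix. The same shift argument, with $\tau'\to\infty$ for fixed $\tau$, replaces the last block of $X$ by $\tau'\Lambda'X'$.

Choose $\tau$ and then $\tau'$ large enough. Up to total variation $0.001$, the data can then be generated from $(U,YN)$ and independent randomness.

**Step 3: The information in that matrix.** Put
$$J=F_+F_+^T-F_-F_-^T,\qquad A=N^T\operatorname{diag}(s)N.$$
Given $J$ and $s$, column $i$ of $Y$ has covariance $(I+s_iJ)/2$. So, given $(s,U,J)$, the matrix $\Xi=\sqrt2\,YN$ is centered Gaussian with covariance $I+J\otimes A$.

The range of $N$ is uniformly random, and $\operatorname{diag}(s)$ has trace zero. Concentration on the sphere and a net of size $9^v$ give $\|A\|^2\le\theta:=Cv/n$ outside an event of probability $e^{-v}$. For large $m$ we have $\theta\le1/2$. On the exceptional event, replace $\Xi$ by an independent standard Gaussian matrix.

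Fix $(s,U)$ outside that event. Let $\mathcal L$ be the likelihood ratio of $\Xi$, averaged over $J$, against the standard Gaussian law. With $J'$ an independent copy of $J$, a Gaussian integral gives
$$\mathbb E_0\mathcal L^2=\mathbb E\det(I-JJ'\otimes A^2)^{-1/2}=\mathbb E\exp\sum_{h\ge1}\frac{\operatorname{tr}(A^{2h})\operatorname{tr}((JJ')^h)}{2h}.$$
Since $JJ'$ is orthogonal, the terms with $h\ge2$ total at most $v^2\theta^2$. Given $J'$, the variable $\operatorname{tr}(JJ')$ has mean zero and is $2\sqrt v$-Lipschitz in $[F_+,F_-]$. By (T2), it is sub-Gaussian with an absolute constant. As $\operatorname{tr}A^2\le v\theta$,
$$\log\mathbb E_0\mathcal L^2\le Cv^2\theta^2\le Cv^4/n^2\le Cc_0^4\,n.$$

**Step 4: Conclusion.** By Jensen's inequality, the modified law of $(s,U,\Xi)$ has relative entropy at most $Cc_0^4n$ with respect to the law in which $\Xi$ is independent noise. Under the latter law, any estimate $\hat s$ is independent of $s$. Hoeffding's inequality for sampling without replacement then gives the event
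$$\mathcal E=\{|s^T\hat s|\ge n/100\}$$
probability at most $e^{-cn}$. By data processing for relative entropy, its probability under the modified law is at most
$$\frac{Cc_0^4n+\log2}{cn}.$$
Choose $c_0$ small and then $m_0$ large. Including both total variation errors, $\Pr(\mathcal E)\le0.005$ in the original experiment. The expected accuracy is therefore at most $0.505+0.005=0.51$. Some realization of the instance satisfies the same bound. ∎

#### 5) Proof of Theorem 5.3

Let $O$ be Haar distributed on $O(2r)$, and set
$$x_i=O\begin{pmatrix}c_i\cos\vartheta\\s_ic_i\sin\vartheta\end{pmatrix},\qquad0<\vartheta<\pi/4.$$
The two subspaces are independent, and the samples are standard Gaussian on them. Given $X^TX$, the law of $X$ does not depend on $s$.

The matrix $X^TX$ is obtained from the Wishart matrix $[c_i^Tc_a]$ by multiplying its between-cluster entries by $\cos2\vartheta$. Because $n\le r$, that Wishart matrix has a density on the space of symmetric matrices. Its image under a linear map tending to the identity converges to it in total variation. Letting $\vartheta\to0$ proves the claim. ∎

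## References

[1] G. Liu, Z. Lin, S. Yan, J. Sun, Y. Yu, and Y. Ma, "Robust recovery of subspace structures by low-rank representation," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2013. arXiv:1010.2955.

[2] J. Costeira and T. Kanade, "A multibody factorization method for independently moving objects," *Int. J. Comput. Vis.*, 1998.

[3] E. Elhamifar and R. Vidal, "Sparse subspace clustering: Algorithm, theory, and applications," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2013.

[4] C.-Y. Lu, H. Min, Z.-Q. Zhao, L. Zhu, D.-S. Huang, and S. Yan, "Robust and efficient subspace segmentation via least squares regression," *ECCV*, 2012.

[5] Y. Yang, J. Feng, N. Jojic, J. Yang, and T. S. Huang, "$\ell^0$-sparse subspace clustering," *ECCV*, 2016.

[6] Y. Wang, Y.-X. Wang, and A. Singh, "Graph connectivity in noisy sparse subspace clustering," *AISTATS*, 2016.

[7] Z. Zhang and Y. Xia, "Minimal sample subspace learning: Theory and algorithms," arXiv:1907.06032, 2019.

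[8] M. Soltanolkotabi and E. J. Candès, "A geometric analysis of subspace clustering with outliers," *Ann. Statist.*, 2012.

[9] R. Heckel and H. Bölcskei, "Robust subspace clustering via thresholding," *IEEE Trans. Inf. Theory*, 2015.

[10] G. Li and Y. Gu, "Theory of spectral method for union of subspaces-based random geometry graph," arXiv:1907.10906, 2019.

[11] G. Liu and S. Yan, "Latent low-rank representation for subspace segmentation and feature extraction," *ICCV*, 2011.

[12] J. Peng and Y. Wei, "Approximating K-means-type clustering via semidefinite programming," *SIAM J. Optim.*, 2007.

[13] T. Iguchi, D. G. Mixon, J. Peterson, and S. Villar, "Probably certifiably correct k-means clustering," *Math. Program.*, 2017.

[14] B. Yan, P. Sarkar, and X. Cheng, "Provable estimation of the number of blocks in block models," *AISTATS*, 2018.

[15] S. Chatterjee, "Stein's method for concentration inequalities," *Probab. Theory Related Fields*, 2007.

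[16] D. Huang and J. A. Tropp, "From Poincaré inequalities to nonlinear matrix concentration," *Bernoulli*, 2021.

[17] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, 2013.

[18] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[19] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, 2001.

[20] E. L. Lehmann and J. P. Romano, *Testing Statistical Hypotheses*, 3rd ed. Springer, 2005.
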